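\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Hp}{H^{1/2}(\partial\Omega)}
\newcommand{\Hm}{H^{-1/2}(\partial\Omega)}
\DeclareMathOperator{\supp}{supp}

\title{Calder\'on's problem via DeepONets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castro, Mu\~noz and Valenzuela showed that DeepONets approximate, in mean square, the Dirichlet-to-Neumann operator and the direct and inverse Calder\'on mappings. We give a short proof. Two ReLU layers approximate the indicator of an orthant, and a function whose integral over every orthant vanishes is zero. This replaces the compactness arguments, Fourier analysis and finite dimensional universality theorems of earlier proofs. We also treat general activations, and show by an example that the result for the direct mapping needs more than non-polynomiality.
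\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting: Calder\'on's problem}

Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain, and let
\[
X(\Omega)=\{a\in L^\infty(\Omega):\ \operatorname{ess\,inf}a>0\}
\]
be the set of conductivities. For $a\in X(\Omega)$ and $f\in\Hp$, write $u_a^f\in H^1(\Omega)$ for the weak solution of
\[
\operatorname{div}(a\nabla u)=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\partial\Omega .
\]
The \emph{Dirichlet-to-Neumann operator} $\Lambda_a:\Hp\to\Hm$ is given by
\begin{equation}\label{eq:DN}
\ip{\Lambda_af,g}=\int_\Omega a\nabla u_a^f\cdot\nabla v,\qquad\text{for any $v\in H^1(\Omega)$ with trace $g$.}
\end{equation}
Calder\'on \cite{Cal80} asked whether $a$ can be recovered from $\Lambda_a$. We call $\Lambda:a\mapsto\Lambda_a$ the \emph{Calder\'on mapping}.

\subsection{Brief review of results}

Astala and P\"aiv\"arinta \cite{AP06} proved that $\Lambda$ is injective when $d=2$. For $d\ge3$, injectivity is due to Sylvester and Uhlmann \cite{SU87} for smooth conductivities and to Caro and Rogers \cite{CR16} for Lipschitz ones.

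Castro, Mu\~noz and Valenzuela \cite[Theorems 4.2--4.5]{CMV24} showed that $\Lambda_a$, $\Lambda$ and $\Lambda^{-1}$ are mean square limits of DeepONets. For later work with other architectures and error criteria, see \cite{dHKLN25,KAFW26} and the survey \cite{NY25}.

\subsection{Main goal}

Our aim is to prove the four theorems of \cite{CMV24} with as little machinery as possible. Their common core is a density theorem, which we prove from scratch in two paragraphs (Theorem \ref{thm:relu}).

\subsection*{Organization of this paper}

Section \ref{sec:earlier} describes earlier proofs. Sections \ref{sec:nets} and \ref{sec:main} give the definitions and statements. Section \ref{sec:DN} checks that the mappings are measurable and square integrable. Section \ref{sec:density} proves the density theorem, and Section \ref{sec:proofs} applies it. Section \ref{sec:disc} contains the counterexample.

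\section{Deep learning techniques in infinite dimensions}\label{sec:earlier}

We know of two approaches to the density of networks in $L^2$ of a measure on a Hilbert space.

The first reduces the problem to a known universality theorem. The proof of \cite[Theorem 7.3]{CMV24}, which follows \cite{Cas23,LMK22}, truncates the target and uses Lusin's theorem to make it continuous on a compact set. It then projects uniformly on that set, applies the theorem of Chen and Chen \cite{CC95}, and adds a ReLU clipping network to control the complement. Lanthaler \cite{Lan23} instead splits the error into two projection errors and a finite dimensional network error. The quickest argument of this type is to condition on finitely many coordinates and quote Hornik's $L^p$ theorem \cite{Hor91}, which then carries the difficulty.

The second is the duality method of Cybenko \cite{Cyb89} and Hornik \cite{Hor91}, in which a measure annihilating all networks is shown to have zero Fourier transform. Galimberti \cite{Gal26} carries this out in infinite dimensions for a related architecture, and his argument is the closest to ours. He passes from neurons to half-spaces and applies Fourier uniqueness. Separate steps then reduce to finitely many coordinates and treat vector valued targets. See also de Feo \cite{dF26}, who extends Hornik's theorems, with derivatives, to a class of architectures containing the one used here.

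\section{A brief introduction to DeepONets}\label{sec:nets}

\subsection{Finite dimensional networks}

Throughout, the \emph{activation} $\sigma:\R\to\R$ is continuous and is not a polynomial. The main example is the ReLU, $t_+=\max(t,0)$. A \emph{network} is a map
\[
f^\theta=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1:\R^n\to\R^p,\qquad L\ge1,
\]
where the $A_j$ are affine and $\sigma$ acts on each coordinate. It has $L-1$ \emph{hidden layers}.

\subsection{Infinite dimensional networks}

Let $H$ and $W$ be real separable Hilbert spaces, possibly finite dimensional. Fix arbitrary orthonormal bases $(e_i)$ of $H$ and $(g_j)$ of $W$, and write $x_i=\ip{x,e_i}$.

\begin{definition}[\cite{Cas23,CMV24}]
A DeepONet from $H$ to $W$ is a map
\[
F(x)=\sum_{j=1}^p f^\theta_j(x_1,\dots,x_n)\,g_j ,
\]
where $n,p\in\N$ and $f^\theta:\R^n\to\R^p$ is a network.
\end{definition}

Once the number of hidden layers and the activation of each layer are prescribed, the DeepONets form a vector space. Indeed, to add two of them, match their input and output sizes with zero weights, run them side by side, and add the outputs.

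\section{Main results}\label{sec:main}

All measures are Borel, and ``$\nu$-measurable'' refers to the completion of $\nu$. Fix a finite measure $\mu$ on $\Hp$ with $\kappa^2:=\int\norm f_{1/2}^2\,\mu(df)<\infty$, and set
\[
V_\mu=L^2\big(\Hp,\mu;\Hm\big),\qquad W_\mu=L^2\big(\Hp\times\Hp,\mu\otimes\mu;\R\big).
\]
Both spaces are separable (Remark \ref{rem:sep}). A bounded linear operator $T:\Hp\to\Hm$ defines an element of $V_\mu$, and also the element $(f,g)\mapsto\ip{Tf,g}$ of $W_\mu$. Directly from the definitions,
\begin{equation}\label{eq:norms}
\norm T_{V_\mu}\le\kappa\norm T_{op},\qquad \norm T_{W_\mu}\le\kappa\norm T_{V_\mu}.
\end{equation}

\subsection{Approximation of $\Lambda_a$ for fixed $a$}

\begin{theorem}\label{MT1}
For every $a\in X(\Omega)$ and $\varepsilon>0$, some DeepONet $F:\Hp\to\Hm$ satisfies
\[
\int\norm{\Lambda_af-F(f)}_{-1/2}^2\,\mu(df)<\varepsilon .
\]
\end{theorem}

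\subsection{Approximation of the Calder\'on mapping}

For the next result we assume one of the following.
\begin{itemize}
\item[(A)] Some network $\beta:\R\to\R$ with activation $\sigma$ is bounded and nonconstant.
\item[(B)] The activation $\sigma$ is used in the first hidden layer, and the ReLU in the later ones.
\end{itemize}
Case (B) is the architecture that the proof in \cite{CMV24} produces, since its clipping layers use the ReLU. Condition (A) holds for every bounded $\sigma$. It also holds for every Lipschitz $\sigma$, since $t\mapsto\sigma(t+s)-\sigma(t)$ is then bounded, and is nonconstant for some $s$ because $\sigma$ is not affine. With no assumption of this kind the result is false (Proposition \ref{prop:counter}).

\begin{theorem}\label{MT2}
Assume {\rm(A)} or {\rm(B)}. Let $m>d/2$, and let $\eta$ be a finite measure on $H^m(\Omega)$ with finite second moment. For every $\varepsilon>0$, some DeepONet $F:H^m(\Omega)\to W_\mu$ satisfies
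\[
\int_{X(\Omega)\cap H^m(\Omega)}\norm{\Lambda_a-F(a)}_{W_\mu}^2\,\eta(da)<\varepsilon .
\]
\end{theorem}

\subsection{Approximation of the inverse Calder\'on mapping}

For $M\ge1$ let
\[
X_M=\{a\in L^2(\Omega):\ 1/M\le a\le M\},\qquad
Y_M=\begin{cases}X_M,&d=2,\\ X_M\cap W^{1,\infty}(\Omega),&d\ge3.\end{cases}
\]
Both sets carry the topology of $L^2(\Omega)$.

\begin{theorem}\label{MT3}
Let $Z$ be $V_\mu$ or $W_\mu$, and let $\nu$ be a finite measure on $Z$. The set $D=\Lambda(Y_M)\subset Z$ is $\nu$-measurable, and $\Lambda:Y_M\to D$ has a $\nu$-measurable right inverse $\Sigma_M$. For every such $\Sigma_M$ and every $\varepsilon>0$, some DeepONet $F:Z\to L^2(\Omega)$ satisfies
\[
\int_D\norm{\Sigma_M(T)-F(T)}_{L^2(\Omega)}^2\,\nu(dT)<\varepsilon .
\]
\end{theorem}

Whenever the inverse $\Lambda_a\mapsto a$ is well defined on $D\subset Z$, it is the only right inverse. So the two choices of $Z$ give Theorems 4.4 and 4.5 of \cite{CMV24}, without the separability and $\nu$-moment hypotheses made there.

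\begin{remark}
We use right inverses because a degenerate $\mu$, such as $\delta_0$, identifies distinct operators in $Z$. This cannot happen if $\supp\mu$ spans a dense subspace, since a continuous bilinear form that vanishes $\mu\otimes\mu$-a.e.\ vanishes on $\supp\mu\times\supp\mu$. In that case $\Sigma_M(\Lambda_a)=a$ by \cite{AP06,CR16}.
\end{remark}

\subsection{Method of proof}

We test a mapping orthogonal to all DeepONets against \emph{orthants}, where the usual duality proof uses half-spaces. Orthants are closed under intersection, so they determine a measure with no Fourier analysis. Each involves finitely many coordinates, so there is no projection error to estimate. The ReLU networks that approximate them take values in $[0,1]$, so there is nothing to clip.

The ingredients are classical, and our contribution is to combine them. The use of duality comes from \cite{Cyb89,Hor91}. Building the indicator of a box with two hidden layers goes back at least to \cite{LF88,BL91}; a ReLU version, applied to a grid on a cube, is in \cite{Tel21}. We extend $\Lambda$ and $\Sigma_M$ by zero as in \cite{CMV24}.

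\section{A brief review of the Dirichlet-to-Neumann operator}\label{sec:DN}

Below, $C$ depends only on $\Omega$. The two lemmas of this section serve only to show that the integrands in Theorems \ref{MT2} and \ref{MT3} are measurable, a point left implicit in \cite{CMV24}.

\subsection{Boundedness}

Taking $v=u_a^g$ in \eqref{eq:DN} shows that $\ip{\Lambda_af,g}$ is a symmetric nonnegative form. By Dirichlet's principle and the trace theorem,
\begin{equation}\label{eq:dirichlet}
\ip{\Lambda_af,f}=\int_\Omega a|\nabla u_a^f|^2=\min_{v|_{\partial\Omega}=f}\int_\Omega a|\nabla v|^2\le C\norm a_\infty\norm f_{1/2}^2 .
\end{equation}
The Cauchy--Schwarz inequality for this form gives
\begin{equation}\label{eq:bound}
\norm{\Lambda_a}_{op}\le C\norm a_\infty .
\end{equation}

\subsection{Measurability}

\begin{lemma}\label{lem:cont}
Let $Z$ be $V_\mu$ or $W_\mu$. Then $\Lambda:X_M\to Z$ is continuous. Consequently the extension of $\Lambda$ by zero outside $X(\Omega)$ is a Borel map $L^2(\Omega)\to Z$.
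\end{lemma}

\begin{proof}
Let $a,b\in X_M$. Symmetry and \eqref{eq:DN} give Alessandrini's identity \cite{Al88},
\[
\ip{(\Lambda_a-\Lambda_b)f,g}=\int_\Omega(a-b)\nabla u_a^f\cdot\nabla u_b^g .
\]
By \eqref{eq:dirichlet}, $\norm{\nabla u_b^g}_{L^2}\le CM\norm g_{1/2}$, so
\[
\norm{(\Lambda_a-\Lambda_b)f}_{-1/2}\le CM\norm{(a-b)\nabla u_a^f}_{L^2}.
\]
Let $b\to a$ in $X_M$. Then $b\to a$ in measure and $|a-b|\le M$, so the right side tends to $0$ by dominated convergence. The left side is at most $CM\norm f_{1/2}$ by \eqref{eq:bound}. Dominated convergence in $f$ gives $\Lambda_b\to\Lambda_a$ in $V_\mu$, and hence in $W_\mu$ by \eqref{eq:norms}. The last assertion follows because $X(\Omega)$ is the union of the closed sets $X_M$, $M\in\N$.
\end{proof}

\subsection{Invertibility}

We use the Jankov--von Neumann selection theorem \cite[Theorems 18.1 and 21.10]{Kec95} in the following form. \emph{Let $Y$ be a Borel subset of a Polish space, $\Phi$ a continuous map from $Y$ to a Polish space $Z$, and $\nu$ a finite measure on $Z$. Then $\Phi(Y)$ is $\nu$-measurable, and $\Phi$ has a $\nu$-measurable right inverse $\Phi(Y)\to Y$.}

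\begin{lemma}\label{lem:inverse}
In the setting of Theorem \ref{MT3}, $D$ is bounded and $\nu$-measurable, and $\Lambda:Y_M\to D$ has a $\nu$-measurable right inverse.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:norms} and \eqref{eq:bound}. The set $Y_M$ is Borel in $L^2(\Omega)$: it is closed if $d=2$, and otherwise it is the union of the closed sets $\{a\in X_M:\norm{\nabla a}_\infty\le n\}$, $n\in\N$. By Lemma \ref{lem:cont}, the selection theorem applies.
\end{proof}

\section{Construction of the DeepONets}\label{sec:density}

In this section $\rho$ is any finite measure on $H$. An \emph{orthant} is a set
\[
Q=\{x\in H:\ x_i\le t_i\ \text{ for all }i\in I\},\qquad I\text{ finite},\quad t_i\in\mathbb Q .
\]
The orthants are closed under finite intersections, and $I=\emptyset$ gives $H$. They also generate the Borel sets. Indeed, the $\sigma$-algebra they generate makes each $x_i$ measurable, hence also $x\mapsto\norm{x-y}^2=\sum_i(x_i-y_i)^2$, and every open set is a countable union of balls. So by the uniqueness theorem for measures \cite[Lemma 1.17]{Kal02}, \emph{two finite measures that agree on all orthants are equal}.

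\subsection{The density theorem}

\begin{theorem}\label{thm:relu}
Every $G\in L^2(H,\rho;W)$ is an $L^2$ limit of ReLU DeepONets with two hidden layers.
\end{theorem}

\begin{proof}
{\bf Step 1.} Given an orthant $Q$ and $k\in\N$, put
\begin{equation}\label{eq:phi}
\varphi_k(x)=\Big(1-k\sum_{i\in I}(x_i-t_i)_+\Big)_+ .
\end{equation}
This is a network with two hidden layers and values in $[0,1]$. It equals $1$ on $Q$, and at each $x\notin Q$ it vanishes for large $k$. Hence $\varphi_k\to\one_Q$ in $L^2(\rho)$.

\medskip
{\bf Step 2.} The square integrable DeepONets of this type form a vector space, so it suffices to show that any $G$ orthogonal to all of them is zero. Fix $j$ and let $h=\ip{G,g_j}_W$. Since $\varphi_kg_j$ is a DeepONet,
\[
\int_Qh\,d\rho=\lim_{k\to\infty}\int_H\ip{G,\varphi_kg_j}_W\,d\rho=0
\]
for every orthant $Q$. Thus the finite measures $h_+\rho$ and $(-h)_+\rho$ agree on orthants, and are therefore equal. So $h=0$ a.e. As $j$ was arbitrary, $G=0$ a.e.
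\end{proof}

\begin{remark}\label{rem:sep}
Step 2 shows that the countably many maps $\one_Qg_j$ span a dense subspace. Hence $L^2(H,\rho;W)$ is separable. This applies to $V_\mu$ and $W_\mu$, so Assumptions 6.1 of \cite{CMV24} always holds.
\end{remark}

\subsection{Other activations}

A reader interested only in the ReLU can skip this subsection. To change the activation, we substitute an approximation of $t_+$ into \eqref{eq:phi}. The following lemma and its proof are due to Leshno, Lin, Pinkus and Schocken \cite{LLPS93}.

\begin{lemma}\label{lem:r}
For each $k$ there is a network $r_k:\R\to\R$, with activation $\sigma$ and one hidden layer, such that $|r_k(t)-t_+|\le k^{-2}$ for $|t|\le k^2$.
\end{lemma}

\begin{proof}
Let $S$ be the closed span, for locally uniform convergence, of the functions $t\mapsto\sigma(\lambda t+b)$ with $\lambda,b\in\R$. Let $s=\sigma*\chi$ with $\chi\in C_c^\infty(\R)$. Riemann sums show that $s(\lambda t+b)\in S$. Difference quotients in $\lambda$ at $\lambda=0$ then give $t^ns^{(n)}(b)\in S$. For each $n$ we can choose $\chi$ and $b$ with $s^{(n)}(b)\ne0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $n$, and so a polynomial. Thus $S$ contains all polynomials, and $t_+\in S$ by Weierstrass' theorem.
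\end{proof}

\begin{theorem}\label{thm:general}
Assume {\rm(A)}, or {\rm(B)}, or that $\rho$ has bounded support. Then every $G\in L^2(H,\rho;W)$ is an $L^2$ limit of DeepONets.
\end{theorem}

\begin{proof}
Step 2 above applies unchanged once we have networks of a fixed depth that tend to $\one_Q$ in $L^2(\rho)$. Put
\[
\psi_k(x)=r_k\Big(1-k\sum_{i\in I}r_k(x_i-t_i)\Big),\qquad
\widetilde\psi_k(x)=\Big(1-k\sum_{i\in I}\big(r_k(x_i-t_i)\big)_+\Big)_+ .
\]
On a bounded subset of $H$, every argument of $r_k$ is $O(k)$, so it lies in $[-k^2,k^2]$ for large $k$. On that set both functions then differ from $\varphi_k$ by at most $|I|k^{-1}+k^{-2}$. In particular both tend to $\one_Q$ pointwise on $H$.

If $\rho$ has bounded support, use $\psi_k$. Under (B), use $\widetilde\psi_k$, which takes values in $[0,1]$. Under (A), compose $\beta$ with affine maps so that $\beta(0)=0$ and $\beta(1)=1$, and use $\beta\circ\psi_k$. In each case dominated convergence applies.
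\end{proof}

\section{Approximation of the Calder\'on mappings using DeepONets}\label{sec:proofs}

For the ReLU, each appeal to Theorem \ref{thm:general} below can be replaced by Theorem \ref{thm:relu}.

\subsection{The operator $\Lambda_a$}

\begin{proof}[Proof of Theorem \ref{MT1}]
Let $\Pi_n$ and $\Pi_n'$ be the orthogonal projections onto the first $n$ basis vectors of $\Hp$ and $\Hm$. Then $\Pi_n'\Lambda_a\Pi_n$ is a DeepONet with $L=1$, for any $\sigma$. It tends to $\Lambda_a$ pointwise and is dominated by $\norm{\Lambda_a}_{op}\norm f_{1/2}$, so it converges in $V_\mu$.
\end{proof}

Under (A) or (B), Theorem \ref{thm:general} applied to $G=\Lambda_a\in V_\mu$ also gives approximants with hidden layers.

\subsection{The Calder\'on mapping}

\begin{proof}[Proof of Theorem \ref{MT2}]
Let $G:H^m(\Omega)\to W_\mu$ equal $\Lambda$ on $X(\Omega)\cap H^m(\Omega)$ and $0$ elsewhere. It is Borel by Lemma \ref{lem:cont}. By \eqref{eq:norms}, \eqref{eq:bound} and the Sobolev embedding, $\norm{G(a)}_{W_\mu}$ is at most a constant times $\norm a_{H^m}$. So $G\in L^2(H^m(\Omega),\eta;W_\mu)$. Apply Theorem \ref{thm:general} and restrict the integral to $X(\Omega)\cap H^m(\Omega)$.
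\end{proof}

\subsection{The inverse Calder\'on mapping}

\begin{proof}[Proof of Theorem \ref{MT3}]
The first assertion is Lemma \ref{lem:inverse}. Let $\rho$ be the restriction of $\nu$ to a ball containing $D$, and let $G$ equal $\Sigma_M$ on $D$ and $0$ elsewhere. Since $\norm{G(T)}_{L^2(\Omega)}\le M|\Omega|^{1/2}$, we have $G\in L^2(Z,\rho;L^2(\Omega))$. Apply Theorem \ref{thm:general} and restrict the integral to $D$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Conclusions}

For the ReLU, the approximation argument consists of formula \eqref{eq:phi} and the uniqueness theorem for measures. It gives $L=3$ in all the main results, where \cite{CMV24} has $L=7$. Any larger $L$ is also possible, because $t=t_+-(-t)_+$. Like the original proof, ours gives no bound on the width.

\subsection{The assumption on the activation}

Theorems \ref{MT1} and \ref{MT3} hold with an arbitrary continuous non-polynomial $\sigma$ in every layer. The definitions in \cite{CMV24} allow the same reading of Theorem \ref{MT2}, but that version is false.

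\begin{proposition}\label{prop:counter}
Let $\sigma(t)=e^{t^2}$ be used in every hidden layer. There are probability measures $\mu$ and $\eta$, with all moments finite, for which the conclusion of Theorem \ref{MT2} fails.
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $U_\ell$ be the space of networks $\R\to\R$ with $\ell$ hidden layers. We claim that for $\ell\ge1$, each nonconstant $v\in U_\ell$ satisfies $|v(t)|\ge e^{ct^2}$ for some $c>0$ and all large $t$.

By induction, we may assume that the nonconstant elements of $U_{\ell-1}$ grow at least linearly in modulus as $t\to+\infty$; this is clear for $U_0$. After collecting terms,
\[
v=c_0+\sum_{i=1}^nc_ie^{w_i^2},
\]
where $n\ge1$, the coefficients $c_1,\dots,c_n$ are nonzero, the $w_i\in U_{\ell-1}$ are nonconstant, and $w_i\ne\pm w_j$ for $i\ne j$. The functions $w_i-w_j$ and $w_i+w_j$ are nonzero elements of $U_{\ell-1}$ and are not both constant. Hence their product $w_i^2-w_j^2$ tends to $+\infty$ or to $-\infty$. So one exponential dominates all the other terms, which proves the claim.

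\medskip
{\bf Step 2.} Let $f$ be the trace of a nonconstant linear function $u_0$, and let $\mu=\delta_f$. Then $W_\mu=\R$, and $\Lambda_a$ is identified with $\ip{\Lambda_af,f}$. Fix a nonzero $b\in C_c^\infty(\Omega)$ with $b\ge0$. Let $\eta$ be the image of the measure $e^{-t}dt$ on $(0,\infty)$ under $t\mapsto1+tb$. By \eqref{eq:dirichlet}, the function to be approximated is
\[
q(t)=\min_{v|_{\partial\Omega}=f}\int_\Omega(1+tb)|\nabla v|^2 .
\]
It is continuous on $[0,\infty)$ by Lemma \ref{lem:cont}. It is bounded, because some admissible $v$ vanishes on $\supp b$. Moreover $q(t)>q(0)$ for $t>0$, because $u_0$ is the only minimizer at $t=0$ and $\int_\Omega b|\nabla u_0|^2>0$. So $q$ is not affine, and it has positive distance $\delta$ from the affine functions in $L^2(e^{-t}dt)$.

For any DeepONet $F$, the function $t\mapsto F(1+tb)$ belongs to some $U_\ell$. By Step 1 it is either affine or not in $L^2(e^{-t}dt)$. The integral in Theorem \ref{MT2} is therefore at least $\delta^2$.
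\end{proof}

\end{document}
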